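# Pointwise rates of Bayesian wavelet estimators with estimated hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the posterior mean, posterior median and Bayes Factor wavelet estimators in Gaussian white noise, under a prior that mixes a point mass at zero with a Gaussian density. The decay exponents of the prior variances and weights are chosen by marginal likelihood over a sufficiently wide range. On a Besov ball $B^s_{p,q}(M)$ with $s>1/p$, the three estimators are then globally minimax up to a log-factor. At any given point, however, their maximal risks exceed the minimax risk by a power of $n$, which we determine exactly. For the posterior mean and median with $p\le2$, the exponent of the rate is the product of the global and pointwise minimax exponents. The Bayes Factor estimator is strictly faster than the other two when $p>(2s+2)/(2s+1)$. At least the same loss is incurred by every choice of the two decay exponents whose global risk is within a constant factor of the best one. A simple constraint on the likelihood maximization restores both minimax rates up to log-factors.

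**Keywords** Bayes Factor · Besov spaces · Empirical Bayes · Marginal likelihood · Minimax rates · Pointwise risk · Posterior mean · Posterior median · Wavelets

## 1 Introduction

Suppose that we observe

$$\mathrm dY(t)=f(t)\,\mathrm dt+\sigma_n\,\mathrm dW(t),\qquad t\in[0,1],\tag{1}$$

where $W$ is a Wiener process, $\sigma_n=\sigma_0n^{-1/2}$ is known, and $f$ lies in a Besov ball $B^s_{p,q}(M)$ with $1\le p,q\le\infty$ and $\nu=s-1/p>0$. The minimax rate is $n^{-2s/(2s+1)}$ for the mean integrated squared error, or MISE (Donoho and Johnstone, 1998), and $n^{-2\nu/(2\nu+1)}$ for the mean squared error at a point (Cai, 2003).

Under the prior of Abramovich et al. (1998), a wavelet coefficient on level $j$ is nonzero with probability of order $2^{-\beta j}$, and is then Gaussian with variance of order $2^{-\alpha j}$. For $p\ge2$, Abramovich et al. (2004) showed that $\alpha=2s+1$ makes the posterior mean, posterior median and Bayes Factor estimators globally optimal up to a log-factor. Abramovich et al. (2007) showed that $\alpha=2\nu+1$ does the same at a point, for every $p$. Both values are unknown in practice. We ask what pointwise rate is obtained when the data choose $\alpha$ and $\beta$.

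One might expect no loss at least for $p=\infty$, where the two optimal values coincide. We show that a power of $n$ is lost for every $p$, provided the search range for $\alpha$ is wide enough, and we find the rates up to log-factors. On $B^1_{\infty,\infty}(M)$, for example, the minimax exponent $2/3$ drops to $1/2$ for the posterior mean and median, and to $(10-2\sqrt7)/9$ for the Bayes Factor estimator. The same exponents result if $(\alpha,\beta)$ is supplied by an oracle that minimizes the MISE.

The closest earlier results concern priors that do not select individual coefficients. Arbel et al. (2013) proved that a globally adaptive sieve prior loses a power of $n$ at a point over Sobolev balls. Szabó (2014) proved suboptimality for linear functionals of the Gaussian empirical Bayes procedure of Knapik et al. (2016). For priors with a point mass at zero, the known results are largely positive. With a fixed nonzero component they adapt in the supremum norm (Hoffmann et al., 2015) and locally (Ročková and Rousseau, 2021). With heavy tails and estimated weights they are globally optimal (Johnstone and Silverman, 2005). Bochkina and Sapatinas (2006) studied pointwise risks of Bayes Factor estimators with prescribed hyperparameters. To our knowledge, pointwise rates for such priors with estimated variances have not been derived. The loss found here does not follow from the general trade-off between global and local risks, which costs a globally optimal estimator only a log-factor (Cai et al., 2007).

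Section 2 defines the estimators. Section 3 gives their rates when $(\alpha,\beta)$ is chosen by marginal likelihood. Section 4 treats other ways of choosing the hyperparameters and shows how to avoid the loss. All proofs are in the Appendix.

## 2 The model

### 2.1 The prior

We use a periodized orthonormal wavelet basis generated by continuous, compactly supported $\varphi$ and $\psi$ of regularity greater than $s$. Let $w_{-10}$ and $w_{jk}$, $j\ge0$, $0\le k<2^j$, be the coefficients of $f$. The ball $B^s_{p,q}(M)$ consists of the functions for which $|w_{-10}|\le M$ and the sequence $2^{j(\nu+1/2)}\|w_{j\cdot}\|_p$, $j\ge 0$, has $\ell_q$-norm at most $M$.

As with $n$ sampled observations, we use the levels $j<J=\lfloor\log_2n\rfloor$ and estimate finer coefficients by zero. On these levels the coefficients are a priori independent, with

$$w_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta(0),\qquad \tau_j^2=c_12^{-\alpha j},\qquad \pi_j=\min(1,c_22^{-\beta j}).\tag{2}$$

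We write $h=(c_1,c_2,\alpha,\beta)$.

### 2.2 Bayesian wavelet estimators

Put $Y_{jk}=\int\psi_{jk}\,\mathrm dY$, $Z_{jk}=Y_{jk}/\sigma_n$, $\kappa_j=\tau_j^2/\sigma_n^2$ and $b_j=\kappa_j/(1+\kappa_j)$. Given $Z_{jk}=z$, the posterior odds in favour of $w_{jk}=0$ are

$$\eta_j(z)=\frac{1-\pi_j}{\pi_j}\sqrt{1+\kappa_j}\;e^{-b_jz^2/2}.$$

The coefficient $w_{jk}$ is estimated by $\sigma_n\delta_j(Z_{jk})$, where

$$\delta_j(z)=\begin{cases}b_jz/\{1+\eta_j(z)\}&\text{(posterior mean)},\\[3pt] \operatorname{sign}(z)\Big[b_j|z|-\sqrt{b_j}\,\Phi^{-1}\Big(\dfrac{1+\min\{\eta_j(z),1\}}2\Big)\Big]_+&\text{(posterior median)},\\[3pt] z\,I\{\eta_j(z)<1\}&\text{(Bayes Factor)}.\end{cases}$$

These are the three rules considered by Abramovich et al. (2007). The coefficient $w_{-10}$ is estimated by its empirical counterpart. We denote any of the three resulting estimators of $f$ by $f_h^*$.

### 2.3 Choice of the hyperparameters

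Up to a term free of $h$, the marginal log-likelihood is

$$\ell(h)=\sum_{j<J}\sum_kg_j(Z_{jk};h),\qquad g_j(z;h)=\log\Big\{1-\pi_j+\frac{\pi_j}{\sqrt{1+\kappa_j}}\,e^{b_jz^2/2}\Big\}.$$

Our main search set is

$$H_1:\qquad c_1>0\ \text{and}\ 0<c_2<1/2\ \text{fixed},\qquad 1\le\alpha\le A,\qquad0\le\beta\le1 .$$

The restriction on $c_2$ keeps the Bayes Factor rule from retaining pure noise on levels where $\tau_j\ll\sigma_n$.

Throughout the paper we assume that

$$1\le p,q\le\infty,\qquad s>1/p,\qquad A\ge2s+3.\tag{3}$$

Thus only an upper bound on the smoothness is needed to specify $H_1$. We write $x_n\lesssim y_n$ if $x_n\le C(\log n)^Cy_n$ for some constant $C$ and all large $n$, and $x_n\simeq y_n$ if also $y_n\lesssim x_n$.

## 3 Main results

Let $\hat h$ be any measurable maximizer of $\ell$ over $H_1$. Globally, this choice works well.

**Theorem 1** *Under (3), each of the three estimators satisfies*

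$$\sup_{f\in B^s_{p,q}(M)}E\|f^*_{\hat h}-f\|_2^2\lesssim n^{-2s/(2s+1)}.\tag{4}$$

The theorem includes $p<2$, although the nonzero component of the prior is Gaussian. This is possible because $H_1$ contains sparse priors with slowly decaying variances; compare the large variance Gaussian priors of Autin et al. (2006).

To state the pointwise rates, define

$$\alpha_0=\begin{cases}2\nu+2&\text{(posterior mean and median)},\\ \nu+1+\sqrt{\nu^2+4\nu+2}&\text{(Bayes Factor)},\end{cases}$$

and

$$\alpha_*=\max(2s+1,\alpha_0),\qquad \rho=\frac{2\nu}{2\nu+1}\Big(1-\frac1{\alpha_*}\Big).\tag{5}$$

**Theorem 2** *Under (3), for each of the three estimators and any fixed $t_0\in[0,1]$,*

$$\sup_{f\in B^s_{p,q}(M)}E\big(f^*_{\hat h}(t_0)-f(t_0)\big)^2\simeq n^{-\rho}.\tag{6}$$

*Both (4) and (6) also hold for the fully Bayesian posterior mean, when $(\alpha,\beta)$ has a fixed prior density on $[1,A]\times[0,1]$ that is bounded away from zero.*

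Solving the inequality $2s+1\ge\alpha_0$ for $p$ gives the following.

**Corollary 1** *The exponent in (6) is the product of the two minimax exponents,*

$$\rho=\frac{2s}{2s+1}\cdot\frac{2\nu}{2\nu+1},$$

*if and only if $p\le2$ for the posterior mean and median, and if and only if $p\le(2s+2)/(2s+1)$ for the Bayes Factor estimator. For $p\ge2$ the posterior mean and median have $\rho=\nu/(\nu+1)$. For $p>(2s+2)/(2s+1)$ the Bayes Factor estimator has a strictly larger exponent than the other two.*

The same two critical values of $p$ appear in the results of Abramovich et al. (2004) on the *global* risk with *fixed* hyperparameters. Table 1 gives some numerical values.

**Table 1** Exponents of the pointwise rates

| $(s,p)$ | Minimax | Posterior mean and median | Bayes Factor |
|---|---|---|---|
| $(1,\infty)$ | 0.667 | 0.500 | 0.523 |
| $(2,2)$ | 0.750 | 0.600 | 0.618 |
| $(2,1)$ | 0.667 | 0.533 | 0.533 |

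The exponents can be understood informally as follows. Suppose that a spatially homogeneous part of $f$ favours a certain value of $\alpha$. About $n^{1/\alpha}$ coefficients support this value, so the likelihood will give up one isolated coefficient with $w_{jk}^2/\sigma_n^2$ as large as $n^{1/\alpha}$ rather than lower $\alpha$. This amount decreases with $\alpha$, whereas the largest coefficient that the rule can suppress increases with $\alpha$. The two balance at $\alpha_0$. The homogeneous part can lie in the ball only if $\alpha\ge2s+1$, which leads to $\alpha_*$.

The loss can occur at a single function, for all large $n$. Let $f_1$ and $f_2$ have wavelet coefficients

$$\varepsilon_0\,2^{-j(\nu+1/2)}\operatorname{sign}\psi_{jk}(t_0)\qquad\text{and}\qquad \varepsilon_0\,2^{-j(\nu+1)}I\{\psi_{jk}(t_0)=0\},$$

respectively, where $\operatorname{sign}0=0$. The function $f_1$ has a singularity of order $\nu$ at $t_0$. The function $f_2$ is smoother by half a derivative and is built from wavelets that vanish at $t_0$. For $p\ge2$ and small $\varepsilon_0>0$, both $f_1$ and $f_1+f_2$ belong to $B^s_{p,\infty}(M)$.

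**Proposition 1** *Assume (3) with $p\ge2$, and let $f^*$ be the posterior mean or median. At $f=f_1$ the risk of $f^*_{\hat h}(t_0)$ is $\lesssim n^{-2\nu/(2\nu+1)}$. At $f=f_1+f_2$, for every $\varepsilon>0$,*

$$P\big\{(f^*_{\hat h}(t_0)-f(t_0))^2\ge n^{-\nu/(\nu+1)-\varepsilon}\big\}\to1 .$$

## 4 Other choices of the hyperparameters

Cross-validation and unbiased risk estimation aim at the hyperparameters that minimize the MISE. The next theorem shows that any method that reaches this aim suffers the loss in (6).

**Theorem 3** *Assume (3), and fix $t_0$ and one of the three estimators. Let $\tilde h\in H_1$ be any measurable choice, which may depend on the data and also on $f$.*

*(i) Suppose that for some constant $K$, all large $n$ and all $f\in B^s_{p,q}(M)$,*

$$E\|f^*_{\tilde h}-f\|_2^2\le K\inf_{h\in H_1}E\|f_h^*-f\|_2^2+K\frac{(\log n)^K}n.\tag{7}$$

*Then for some $c>0$ and all large $n$,*

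$$\sup_{f\in B^s_{p,q}(M)}E\big(f^*_{\tilde h}(t_0)-f(t_0)\big)^2\ge c\,n^{-\rho}.$$

*(ii) If $\tilde h=\tilde h(f,n)$ is nonrandom and minimizes the MISE over $H_1$ to within $\sigma_n^2$, then this supremum is $\simeq n^{-\rho}$.*

Abramovich et al. (1998) took a different route. They fixed $\alpha$ and $\beta$, suggesting $\alpha=1/2$ and $\beta=1$, and estimated $c_1$ and $c_2$. The marginal likelihood version of this approach uses the search set

$$H_2:\qquad \alpha\in[1/2,1]\ \text{and}\ \beta=1\ \text{fixed},\qquad n^{-2}\le c_1,c_2\le n^2 .$$

**Theorem 4** *Assume (3). Let $\hat h$ maximize $\ell$ over $H_2$, and let $f^*$ be the posterior mean or median. Then (4) and the lower bound in (6) hold. If $p\le2$ or $\alpha=1$, the upper bound in (6) holds as well.*

We do not determine the exact exponent on $H_2$ when $p>2$ and $\alpha<1$.

On both search sets the difficulty is that the fitted variances can turn one genuine coefficient into a gross outlier. This suggests requiring that

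$$Y_{jk}^2\le(\log n)^2(\tau_j^2+\sigma_n^2)\qquad\text{for all }j<J\text{ and all }k.\tag{8}$$

On $H_1$ this amounts to an explicit data-dependent upper bound on $\alpha$. If $f$ is drawn from the prior (2), the true hyperparameters satisfy (8) with probability tending to one.

**Theorem 5** *Assume (3). Let $\bar h$ maximize $\ell$ over the points of $H_1$ that satisfy (8), and be any point of $H_1$ if there are none. Then each of the three estimators $f^*_{\bar h}$ satisfies (4) and*

$$\sup_{t_0\in[0,1]}\ \sup_{f\in B^s_{p,q}(M)}E\big(f^*_{\bar h}(t_0)-f(t_0)\big)^2\lesssim n^{-2\nu/(2\nu+1)}.$$

*The same holds with $H_2$ for the posterior mean and median. It also holds without the constraint (8) if $\alpha$ is held at $1$ in $H_1$ and only $\beta$ is estimated.*

Thus the polynomial loss comes from estimating the prior variances. By Theorem 3, removing it within $H_1$ has a price: $\bar h$ is globally minimax up to a log-factor, but it cannot satisfy the oracle inequality (7).

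## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on $n$, $f$, $t_0$ or the free hyperparameters. We always take $n$ large. Put

$$L=\log n,\qquad\lambda=3\sqrt L,\qquad a=2\nu+1,\qquad\zeta=1/\alpha_* .$$

The number $\alpha_0$ equals $a+1$ for the posterior mean and median, and is the positive root of $x^2-(a+1)x-a$ for the Bayes Factor rule. In both cases $a+1\le\alpha_0\le\alpha_*<A$.

Write $Z_{jk}=\theta_{jk}+\xi_{jk}$, where $\theta_{jk}=w_{jk}/\sigma_n$ and the $\xi_{jk}$ are independent $N(0,1)$. Let $e_{jk}=\delta_j(Z_{jk})-\theta_{jk}$. Unless stated otherwise, $0\le j<J$. Define

$$T=\{(j,k):|\theta_{jk}|\le1\},\qquad N=1+\sum_{j,k}\min(\theta_{jk}^2,1).$$

The quantity $N$ is the ideal risk of Donoho and Johnstone (1994), in units of $\sigma_n^2$. On the Besov ball,

$$\theta_{jk}^2\le Cn2^{-aj},\qquad|T^c|\le N\le Cn^{1/(2s+1)}.\tag{9}$$

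Indeed, with $p'=\min(p,2)$, level $j$ contributes to $N$ at most

$$\min\Big(2^j,\sum_k|\theta_{jk}|^{p'}\Big)\le C2^j\min\big\{1,(n2^{-(2s+1)j})^{p'/2}\big\},$$

and $(2s+1)p'/2>1$.

Below, $H$ stands for $H_1$ or $H_2$, and the Bayes Factor rule is considered on $H_1$ only. On both sets $\pi_j$ is nonincreasing in $j$, and

$$\kappa_{j+1}\le2^{-1/2}\kappa_j,\qquad u_j:=1+\log\big(\sqrt{1+\kappa_j}/\pi_j\big)\le CL .$$

Let $d(h)=\sum_j2^j\min(1,\kappa_j)$. Since $\min(1,\kappa)\le\kappa^{1/\alpha}$ for $\alpha\ge1$,

$$d(h)\le CLn^{1/\alpha}\qquad\text{on }H_1.\tag{10}$$

On $H_1$, the Bayes Factor rule vanishes whenever $b_jz^2\le c_0:=2\log\{(1-c_2)/c_2\}$, and $c_0>0$.

### A.1 Auxiliary lemmas

**Lemma 1** *For each rule, $\delta_j(z)$ lies between $0$ and $z$, and*

$$|\delta_j(z)-z|\le\frac{|z|}{1+\kappa_j}+C\sqrt{u_j},\tag{11}$$

$$\delta_j(z)^2\le Cb_j^2(1+|z|)^6\min(1,\pi_je^{z^2/2}).\tag{12}$$

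*The posterior mean and median also satisfy $|\delta_j(z)|\le b_j|z|$. The Bayes Factor rule also satisfies $(\delta_j(z)-z)^2\le2u_j(1+1/\kappa_j)$.*

*Proof* We drop the index $j$. The location of $\delta(z)$ and the bound $|\delta(z)|\le b|z|$ are clear from the definitions. We have $\eta\le\exp(u-1-bz^2/2)$. Hence the Bayes Factor rule equals $z$ unless $bz^2\le2u$, which proves the last assertion.

If $bz^2\le4u$, then (11) follows from $|\delta-z|\le|z|=|z|/(1+\kappa)+b|z|$. Otherwise $\eta\le\exp(-1-bz^2/4)<1/2$. In that case the Bayes Factor rule equals $z$, the mean is within $b|z|\eta\le C$ of $bz$, and the median is within $\Phi^{-1}(3/4)$ of $bz$. This proves (11).

For (12), note that $(1+\eta)^{-1}\le\min(1,\pi e^{z^2/2})$. It therefore suffices to show that $|\delta|\le Cb(1+|z|)^3/(1+\eta)$. This is clear for the mean. The other two rules vanish unless $\eta<1$. When $\eta<1$, the median is at most $b|z|$ in absolute value, while for the Bayes Factor rule $bz^2>c_0$, so that $|z|\le b|z|^3/c_0$. ∎

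The definition of $g_j$ and concavity of the logarithm give

$$\max\Big\{\frac{b_jz^2}2-u_j,\ -\frac{\pi_j}2\log(1+\kappa_j)\Big\}\le g_j(z;h)\le\frac{b_jz^2}2.\tag{13}$$

The next lemma uses a bracketing argument for likelihood ratios, as in Wong and Shen (1995).

**Lemma 2** *There is an event $\Omega$ with $P(\Omega^c)\le Cn^{-2}$ on which $|\xi_{-10}|\le\lambda$, $\max_{j,k}|\xi_{jk}|\le\lambda$ and, for all $h\in H$,*

$$\sum_Tg_j(Z_{jk};h)\le\sum_T\theta_{jk}^2+CL-\frac12\sum_{(j,k)\in T:\ \kappa_j\ge L^2}\pi_j.\tag{14}$$

*Proof* The bounds on the noise fail with probability at most $ne^{-\lambda^2/2}\le n^{-2}$.

The diameter of $H$ and the Lipschitz constants of $\pi_j$ and $\kappa_j$ on $H$ are at most polynomial in $n$, and $\{j:\kappa_j\ge L^2\}$ is an initial segment of the levels. We can therefore partition $H$ into at most $n^C$ cells, on each of which this segment is constant and every $\pi_j$ and $\kappa_j$ varies by at most $1/n$.

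Fix a cell, and let $\pi_j',\kappa_j'$ correspond to one of its points. Let $\phi_v$ be the $N(0,v)$ density. For $|z|\le\lambda+1$ and $h$ in the cell, the marginal density $\phi_1(z)e^{g_j(z;h)}$ is at most

$$m_j(z)=\Big\{\big(1-\pi_j'+\tfrac1n\big)\phi_1(z)+\big(\pi_j'+\tfrac1n\big)\big(1+\tfrac1n\big)\phi_{1+\kappa_j'+1/n}(z)\Big\}I\{|z|\le\lambda+1\}.$$

We always have $\int m_j\le1+C/n$. If $\kappa_j'\ge L^2$, the second normal density gives mass $O(L^{-1/2})$ to $[-\lambda-1,\lambda+1]$, so $\int m_j\le1-\pi_j'/2+C/n$. Since $|T|\le n$,

$$E\prod_T\frac{m_j(Z_{jk})}{\phi_1(\xi_{jk})}\le\exp\Big(C-\frac12\sum_{(j,k)\in T:\ \kappa_j'\ge L^2}\pi_j'\Big).$$

By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ no cell has a product exceeding $n^C$ times this bound. Replacing $\pi_j'$ by $\pi_j$ changes the sum by at most one. Finally,

$$\sum_T\log\frac{\phi_1(\xi_{jk})}{\phi_1(Z_{jk})}=\sum_T\theta_{jk}^2+\sum_T\big(\theta_{jk}\xi_{jk}-\theta_{jk}^2/2\big).$$

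The exponential of the last sum has mean one, so this sum exceeds $2L$ with probability at most $n^{-2}$. Combining these bounds gives (14). ∎

We compare the likelihood with its value at a reference point $h^0$. In $H_1$ this is $\alpha=\beta=1$, and in $H_2$ it is $c_1=c_2=1$. At $h^0$, (9) gives $\theta_{jk}^2\le C\kappa_j$, and hence $Z_{jk}^2/(1+\kappa_j)\le CL$ on $\Omega$. By (13), on $\Omega$,

$$g_j(Z_{jk};h^0)\ge\max\big\{Z_{jk}^2/2-CL,\ -CL2^{-j}\big\}.\tag{15}$$

Call $h\in H$ *plausible* if $\ell(h)\ge\ell(h^0)-L^2$.

**Lemma 3** *On $\Omega$, every plausible $h$ satisfies*

$$\text{(i)}\ \ \sum_{T^c}\frac{Z_{jk}^2}{1+\kappa_j}\lesssim N,\qquad\text{(ii)}\ \ \max_j2^j\pi_jb_j^2\lesssim N,\qquad\text{(iii)}\ \ \max_{j,k}\frac{Z_{jk}^2}{1+\kappa_j}\lesssim1+d(h).$$

*Proof* By (15), $\ell(h^0)\ge\frac12\sum_{T^c}Z_{jk}^2-CL^2N$. Bound $\ell(h)$ from above by (13) on $T^c$ and by (14) on $T$. This gives

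$$\sum_{T^c}\frac{Z_{jk}^2}{1+\kappa_j}+\sum_{(j,k)\in T:\ \kappa_j\ge L^2}\pi_j\le CL^2N,$$

which contains (i).

On each level, either $2^j\le2N$ or at least half of the indices are in $T$. Hence $2^j\pi_j\le CL^2N$ whenever $\kappa_j\ge L^2$. Since $\pi_j$ is nonincreasing, the same bound holds, with a larger $C$, on the first level where $\kappa_j<L^2$; it is trivial if that level is $0$. From that level on, $2^j\pi_j\kappa_j^2$ is nonincreasing and so is at most $CL^6N$. This proves (ii).

For (iii), put $D_{jk}=g_j(Z_{jk};h^0)-g_j(Z_{jk};h)$, so that $\sum D_{jk}\le L^2$. By (13) and (15), there is a constant $C'$ such that

$$D_{jk}\ge\frac{Z_{jk}^2}{2(1+\kappa_j)}-C'L.\tag{16}$$

Suppose that $\kappa_j\le1$. If $Z_{jk}^2\ge4C'L$, then $D_{jk}\ge0$. Otherwise (13) and (15) give $D_{jk}\ge-CL2^{-j}-2C'L\kappa_j$. Thus in all cases

$$D_{jk}\ge-CL\{2^{-j}+\min(1,\kappa_j)\}.$$

Use (16) for one index and the last bound for all the others, and sum. ∎

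**Lemma 4** *Let $0\le x<1$. If $Ee_{jk}^2\lesssim\min(n^x,\ \theta_{jk}^2+N2^{-j})$ uniformly in $j,k$, then the risk at $t_0$ is $\lesssim n^{-2\nu(1-x)/a}$, uniformly in $t_0$.*

*Proof* On each level a bounded number of wavelets are nonzero at $t_0$, and $|\psi_{jk}(t_0)|\le C2^{j/2}$. The scaling coefficient and the levels $j\ge J$ contribute $O(n^{-1}+n^{-2\nu})$ to the risk. By the Cauchy–Schwarz inequality and (9), the other levels contribute at most

$$CL^2\max_{j,k}\frac{2^j}nEe_{jk}^2\lesssim\max_j\min(2^jn^{x-1},2^{-2\nu j})+\frac Nn\le Cn^{-2\nu(1-x)/a}.\qquad∎$$

### A.2 Upper bounds

We have $|e_{jk}|\le|\theta_{jk}|+|\xi_{jk}|$. Hence, however $h$ is chosen, the event $\Omega^c$ contributes $O(1/n)$ to each $Ee_{jk}^2$. This is negligible in all the bounds below.

On $\Omega$, (11) gives for every $h\in H$

$$e_{jk}^2\lesssim1+\frac{Z_{jk}^2}{(1+\kappa_j)^2}.\tag{17}$$

For plausible $h$ we also have, on $\Omega$,

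$$e_{jk}^2\lesssim\theta_{jk}^2+N2^{-j}e^{Z_{jk}^2/2}\,I\{|\theta_{jk}|\le1/\lambda\}.\tag{18}$$

For $|\theta_{jk}|>1/\lambda$ this follows from $|e_{jk}|\le(1+\lambda^2)|\theta_{jk}|$. For the other indices it follows from (12) and Lemma 3(ii). If $|\theta|\le1/\lambda$, then

$$E\big[e^{(\theta+\xi)^2/2};\,|\xi|\le\lambda\big]=\frac1{\sqrt{2\pi}}\int_{-\lambda}^{\lambda}e^{\theta y+\theta^2/2}\,\mathrm dy\le C\lambda .$$

Consequently, any choice of $h$ that is plausible on $\Omega$ satisfies

$$Ee_{jk}^2\lesssim\theta_{jk}^2+N2^{-j}.\tag{19}$$

*Global risk in Theorems 1 and 4.* The maximizer is plausible. Sum (19) over $T$, and use (17) with Lemma 3(i) on $T^c$. This yields

$$\sum_{j,k}Ee_{jk}^2\lesssim N.\tag{20}$$

The levels $j\ge J$ add $O(n^{-2s}+n^{-a})$ to the MISE, and the scaling coefficient adds $\sigma_n^2$. Now (4) follows from (9).

*Upper bound in Theorem 2.* We first show that, on $\Omega$,

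$$e_{jk}^2\lesssim n^{1/\alpha_0}\qquad\text{for every }h\in H_1\text{ with }\alpha\le\alpha_0.\tag{21}$$

For such $h$ we have $\kappa_j\ge cn2^{-\alpha_0j}$. For the posterior mean and median, use (17), (9) and $1+\kappa_j\ge\kappa_j^{a/\alpha_0}$ to get

$$e_{jk}^2\lesssim n^{1-a/\alpha_0}=n^{1/\alpha_0}.$$

For the Bayes Factor rule, Lemma 1 and (9) give

$$e_{jk}^2\lesssim1+\min(n2^{-aj},\,2^{\alpha_0j}/n)\lesssim n^{(\alpha_0-a)/(\alpha_0+a)}=n^{1/\alpha_0}.$$

This proves (21).

If $h$ is plausible and $\alpha>\alpha_0$, the same bound follows from (17), Lemma 3(iii) and (10). Moreover, (17) and Lemma 3(i) give $e_{jk}^2\lesssim N$ for every plausible $h$. Hence, on $\Omega$,

$$\max_{j,k}e_{jk}^2\lesssim\min(N,n^{1/\alpha_0})\le Cn^{\zeta}\qquad\text{for every plausible }h\in H_1.\tag{22}$$

By (19) and (22), Lemma 4 applies with $x=\zeta$.

At $f=f_1$ we have $N=O(L)$, so Lemma 4 applies with $x=0$. This proves the first part of Proposition 1.

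*Upper bound in Theorem 4.* As above, $e_{jk}^2\lesssim N$ on $\Omega$. This suffices for $p\le2$, where $\alpha_*=2s+1$.

If $\alpha=1$, then $\kappa_j=2^{-j}\kappa_0$ and $d(h)\le J\kappa_0$. So (17) and Lemma 3(iii) give $e_{jk}^2\lesssim2^j$. Since also $e_{jk}^2\lesssim1+n2^{-aj}$, we obtain $e_{jk}^2\lesssim n^{1/(a+1)}$. In either case Lemma 4 applies with $x=\zeta$.

*Proof of Theorem 5.* On $\Omega$ the point $h^0$ satisfies (8), so $\bar h$ is plausible. Hence (19) and (20) hold. By (8) and (17), $e_{jk}^2\lesssim1$ on $\Omega$, and Lemma 4 applies with $x=0$. If only $\beta$ is estimated, the maximizer is plausible and has the same variances as $h^0$, so the same argument applies.

*Upper bound in Theorem 3(ii).* The constant choice $h^0$ is plausible, so it satisfies (20). By its definition, the oracle $\tilde h$ then satisfies (20) too.

We next check (19) for $\tilde h$. It is immediate if $|\theta_{jk}|>1/\lambda$ or $2^j\le2\lambda^2N$. Otherwise, at least half of the indices $k'$ on level $j$ have $|\theta_{jk'}|\le1/\lambda$. By (20), one of them satisfies

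$$E\delta_j(Z_{jk'})^2\le2Ee_{jk'}^2+2\theta_{jk'}^2\lesssim N2^{-j}.$$

The densities of $Z_{jk}$ and $Z_{jk'}$ have a bounded ratio on $[-\lambda-1,\lambda+1]$, and the rule $\delta_j$ is nonrandom. This gives (19).

In view of (20) and Lemma 4, it remains to show that $Ee_{jk}^2\lesssim n^{1/\alpha_0}$. If the oracle has $\alpha\le\alpha_0$, this follows from (21). Otherwise, compare it with the point $h'$ given by $(\alpha,\beta)=(\alpha_0,0)$, and mark the corresponding quantities with primes. Then $\kappa_j\le\kappa_j'$ and $\pi_j\le\pi_j'$.

The odds $\eta_j(z)$ decrease in $\pi_j$, and they decrease in $\kappa_j$ as long as $1+\kappa_j\le z^2$. For each rule, $|\delta_j(z)|$ is nondecreasing in $b_j$ and nonincreasing in $\eta_j$. So if $Z_{jk}^2\ge1+\kappa_j'$, then $\delta_j'(Z_{jk})$ lies between $\delta_j(Z_{jk})$ and $Z_{jk}$, and

$$e_{jk}'^2\le\max(e_{jk}^2,\xi_{jk}^2).\tag{23}$$

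We claim that $e_{jk}'^2-e_{jk}^2\lesssim\min(1,\kappa_j')$ on $\Omega$. There are three cases.

- If $\kappa_j'>1$, then either (23) applies, or $Z_{jk}^2<1+\kappa_j'$ and $e_{jk}'^2\lesssim1$ by (17).
- If $\kappa_j'\le1$ and $|Z_{jk}|\ge4\lambda$, then either $\delta_j(Z_{jk})=Z_{jk}$ or $|\delta_j(Z_{jk})|\le|Z_{jk}|/2$. In both situations $|e_{jk}|\ge|\xi_{jk}|$, so (23) gives $e_{jk}'^2\le e_{jk}^2$.
- If $\kappa_j'\le1$ and $|Z_{jk}|<4\lambda$, then $|\theta_{jk}|\le5\lambda$, and by (12) both estimates are $\lesssim\kappa_j'$ in absolute value.

This proves the claim. The oracle satisfies $\sum Ee_{jk}^2\le1+\sum Ee_{jk}'^2$. Applying the claim to all indices but one, we obtain for the remaining index

$$Ee_{jk}^2\lesssim1+Ee_{jk}'^2+d(h')\lesssim n^{1/\alpha_0},$$

by (21) and (10).

### A.3 Lower bounds

Call $(j,k)$ *visible* if $|\psi_{jk}(t_0)|\ge c_\psi2^{j/2}$. There are constants $c_\psi>0$ and $D$ such that any $D$ consecutive, sufficiently high levels contain a visible index. To see this, put $K_j=\sum_k\varphi_{jk}(t_0)^2$. The integer translates of the bounded, compactly supported scaling function sum to one, so $c2^j\le K_j\le C2^j$. For large $D$,

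$$\sum_{i=j}^{j+D-1}\sum_k\psi_{ik}(t_0)^2=K_{j+D}-K_j\ge2^j,$$

and the sum has a bounded number of nonzero terms.

**Lemma 5** *Suppose that $w_{jk}\psi_{jk}(t_0)\ge0$ for all $j\ge0$ and all $k$. Let $(j_1,k_1)$ be visible, with $j_1<J$ and $\vartheta=|\theta_{j_1k_1}|\ge L^3$, and suppose that $|\theta_{jk}|\le\vartheta$ for all $j\ge j_1$. Let $h\in H$ satisfy $\kappa_{j_1}\le1$ and, for the Bayes Factor rule, $4\vartheta^2\kappa_{j_1}\le c_0$. Then on $\Omega$,*

$$f(t_0)-f_h^*(t_0)\ge c\,2^{j_1/2}|w_{j_1k_1}| .$$

*Proof* Since the rules are odd, we may change the signs of the wavelets so that all $\theta_{jk}$ and $\psi_{jk}(t_0)$ are nonnegative. For $j<j_1$ we have $-e_{jk}\ge-\lambda$.

For $j\ge j_1$ the Bayes Factor rule vanishes, because $b_jZ_{jk}^2\le4\vartheta^2\kappa_{j_1}\le c_0$. On these levels all three rules therefore satisfy $|\delta_j(Z_{jk})|\le b_j|Z_{jk}|$, and

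$$-e_{jk}\ge(1-b_j)\theta_{jk}-b_j\lambda\ge\theta_{jk}/2-2^{-(j-j_1)/2}\lambda .$$

The levels $j\ge J$ contribute nonnegative terms to $f(t_0)-f_h^*(t_0)$. Summing, this difference is at least $\sigma_n2^{j_1/2}(c\vartheta-CL^2)$. ∎

*The test functions.* Take numbers $B\ge1$ and $2\le\Lambda\lesssim1$, and a level $j_0$ with

$$2^{j_0}\le n^\zeta,\qquad B\sigma_n2^{j_0(s+1/2)}\le M/2.\tag{24}$$

Choose a visible index $(j_1,k_1)$ with

$$\Lambda n^{(1-\zeta)/a}\le2^{j_1}\le2^D\Lambda n^{(1-\zeta)/a}.$$

Since $(1-\zeta)/a\ge\zeta$, we have $j_0<j_1<J$. Define $f$ by

$$|\theta_{j_0k}|=B\ \text{ for all }k,\qquad|w_{j_1k_1}|=(M/2)2^{-aj_1/2},$$

with signs as in Lemma 5 and all other coefficients zero. Then $f\in B^s_{p,q}(M)$, and $\vartheta^2$ is of exact order $n^\zeta\Lambda^{-a}$.

There is a constant $C_1$ with the following property. If $R\ge1$ and $\Lambda\ge C_1R^A$, then on $\Omega$, for every $h\in H$,

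$$\kappa_{j_0}\le R\quad\Longrightarrow\quad f(t_0)-f_h^*(t_0)\ge c\Lambda^{-\nu}n^{-\rho/2}.\tag{25}$$

To prove this it suffices to check the conditions on $\kappa_{j_1}$ in Lemma 5. On $H_2$ we have $\kappa_{j_1}\le R\Lambda^{-1/2}\le1$. On $H_1$, the inequality $\kappa_{j_0}\le R$ gives $n^{1-\alpha\zeta}\le CR$, and hence $n^{\alpha_*-\alpha}\le CR^A$. Therefore

$$\kappa_{j_1}\le C\Lambda^{-1}n^{1-\alpha(1-\zeta)/a}\le CR^A\Lambda^{-1}n^{1-(\alpha_*-1)/a}.$$

The last exponent of $n$ is nonpositive because $\alpha_*\ge a+1$. For the Bayes Factor rule it is at most $-\zeta$, because $\alpha_*^2-(a+1)\alpha_*-a\ge0$. Since $\vartheta^2\le Cn^\zeta$, both conditions hold when $C_1$ is large enough.

*Lower bounds in Theorems 2 and 4.* We start with a bound that holds for any $f$ having a level $j_0$ on which all $|\theta_{j_0k}|\ge L$. On $\Omega$, for $z=Z_{j_0k}$ and all $h\in H$, we have $e^{-z^2/2}\le e^{-L^2/8}\le(1+\kappa_{j_0})^{-1/2}$. Consequently,

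$$g_{j_0}(z;h)\le\frac{z^2}2-\frac12\log\frac{1+\kappa_{j_0}}4 .$$

Together with (13) and (14), this gives

$$\ell(h)\le\frac12\sum_{T^c}Z_{jk}^2+\sum_T\theta_{jk}^2+CL-2^{j_0-1}\log\frac{1+\kappa_{j_0}}4.\tag{26}$$

Now take the test function with $B=L$, with $j_0$ the largest level such that $2^{j_0}\le n^\zeta/L^2$, and with $\Lambda\ge L^2$. Then (24) holds, $\vartheta^2\le2^{j_0}$ and $\sum_T\theta_{jk}^2=0$. We exhibit a point $h^1\in H$ such that, on $\Omega$,

$$\ell(h^1)\ge\frac12\sum_{T^c}Z_{jk}^2-C2^{j_0}\log L.\tag{27}$$

On $H_1$, take $\alpha=\alpha_*$ and choose $\beta$ so that $\pi_{j_0}=L^{-4}$. Then $\kappa_{j_0}$ is of exact order $L^{2\alpha_*}$. Moreover, by (10),

$$\sum_{j\ne j_0}2^j\pi_j\log(1+\kappa_j)\le C\sum_{j<j_0}2^j(\log L+j_0-j)+CL^{-3}d(h^1)\le C2^{j_0}\log L .$$

On $H_2$, choose $c_1$ so that $\kappa_{j_0}=L^2$, and take $c_2=2^{j_0}/L^2$. The same sum is then at most $CL^2c_2=C2^{j_0}$.

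In both cases $u_{j_0}\le C\log L$ and $Z_{j_0k}^2\le C\kappa_{j_0}$. Apply the first lower bound in (13) on level $j_0$ and the second on the other levels, and note that $Z_{j_1k_1}^2\le4\cdot2^{j_0}$. This proves (27).

Comparing (26) and (27), we see that on $\Omega$ every $h$ with $\ell(h)\ge\max_H\ell-L^2$ satisfies $\kappa_{j_0}\le L^{C_2}$, where $C_2$ does not depend on $\Lambda$. Choose $\Lambda$ to be a sufficiently large power of $L$ and apply (25). The lower bound in (6) follows.

*The fully Bayesian posterior mean.* On $H_1$, the derivatives of $g_j(z;h)$ with respect to $\log\pi_j$ and $\log\kappa_j$ are bounded by $1+z^2$. Hence, on $\Omega$, the function $\ell$ is Lipschitz in $(\alpha,\beta)$ with constant at most $n^2$. Integrating the likelihood over a square of side $n^{-2}$ that contains $\hat h$ shows that the set $\{h:\ell(h)<\max\ell-L^2\}$ has posterior probability at most $Cn^4e^{-L^2}$.

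Up to an error smaller than any power of $1/n$, the fully Bayesian mean is therefore an average of the estimators $f_h^*$ with $\ell(h)\ge\max\ell-L^2$. The bounds (18) and (22), the bound $\sum_{T^c}e_{jk}^2\lesssim N$ and the conclusion of (25) hold simultaneously for all these $h$. Each is preserved under averaging. This completes the proof of Theorem 2.

*Lower bound in Theorem 3.* Take the test function with a large constant $B$. Let $j_0$ be the largest level with $2^{j_0}\le\varepsilon_Bn^\zeta$, where the constant $\varepsilon_B>0$ is small enough for (24). Let $\Lambda$ be a constant so large that $\vartheta^2\le2^{j_0}$.

Consider the point of $H_1$ with $\beta=0$ and $\kappa_{j_0}=B$. It exists because the required $\alpha$ tends to $\alpha_*\in(1,A)$. We bound its MISE in units of $\sigma_n^2$.

- By (12), the zero coefficients contribute at most $C\sum_j2^jb_j^2\le CB2^{j_0}$.
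- By (11), level $j_0$ contributes at most $C2^{j_0}(1+\log B)$.
- The index $(j_1,k_1)$ and the scaling coefficient contribute at most $C2^{j_0}$.

Hence, for large $n$,

$$\inf_{h\in H_1}E\|f_h^*-f\|_2^2\le C_3B2^{j_0}\sigma_n^2,\tag{28}$$

where $C_3$ does not depend on $B$ or $\Lambda$.

Put $R=9e^{4B^2}$. If $\kappa_{j_0}>R$ and $|z|\le2B$, then $\eta_{j_0}(z)\ge3$, so $|\delta_{j_0}(z)|\le B/2$ for all three rules. With probability tending to one, at least half of the $Z_{j_0k}$ lie in $[-2B,2B]$. On this event, $\kappa_{j_0}>R$ forces an integrated squared error of at least $B^22^{j_0}\sigma_n^2/8$. By (7) and (28), the choice $\tilde h$ satisfies

$$P(\kappa_{j_0}>R)\le8KC_3/B+o(1).$$

Choose $B\ge32KC_3$, and then $\Lambda\ge C_1R^A$. By (25), the squared error at $t_0$ is at least $cn^{-\rho}$ with probability at least $1/2$. This proves part (i). The oracle satisfies (7), so the lower bound in part (ii) follows.

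*Lower bound in Proposition 1.* Here $\zeta=1/(a+1)<1/2$, and for $f=f_1+f_2$ we have $N\le Cn^\zeta$. Let $h^1$ be the point $(\alpha,\beta)=(a+1,0)$, at which $\kappa_j$ is of exact order $n2^{-(a+1)j}$. At this point $\sum_j2^j\log(1+\kappa_j)\le Cn^\zeta$, and

$$\sum_{T^c}\frac{\theta_{jk}^2}{1+\kappa_j}\le C|T^c|+C\sum_j\min(2^j,n2^{-aj})\le Cn^\zeta .$$

With probability tending to one, $\Omega$ occurs and $\sum_{T^c}\xi_{jk}^2\le Cn^\zeta$. On this event (13) gives

$$\ell(h^1)\ge\frac12\sum_{T^c}Z_{jk}^2-Cn^\zeta .$$

Let $j_0$ be the last level on which all $|\theta_{jk}|\ge L$, so that $2^{j_0}$ is of exact order $(n/L^2)^\zeta$. By (26), the maximizer satisfies $\log(1+\kappa_{j_0})\le CL^{2\zeta}=o(L)$. Hence $\hat\alpha\ge a+1-o(1)$.

For a small fixed $\varepsilon'>0$, choose a visible index $(j_1,k_1)$ with $2^{j_1}$ of exact order $n^{\zeta+\varepsilon'}$. Then $\kappa_{j_1}\le1$ at $\hat h$, and $\vartheta$ grows as a power of $n$. Lemma 5 gives

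$$f(t_0)-f^*_{\hat h}(t_0)\ge cn^{-\nu(\zeta+\varepsilon')}.$$

Since $2\nu\zeta=\nu/(\nu+1)$ and $\varepsilon'$ is arbitrarily small, the proof is complete. ∎

## References

Abramovich, F., Amato, U., & Angelini, C. (2004). On optimality of Bayesian wavelet estimators. *Scandinavian Journal of Statistics*, *31*, 217–234

Abramovich, F., Angelini, C., & De Canditiis, D. (2007). Pointwise optimality of Bayesian wavelet estimators. *Annals of the Institute of Statistical Mathematics*, *59*, 425–434

Abramovich, F., Sapatinas, T., & Silverman, B. W. (1998). Wavelet thresholding via a Bayesian approach. *Journal of the Royal Statistical Society, Series B*, *60*, 725–749

Arbel, J., Gayraud, G., & Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scandinavian Journal of Statistics*, *40*, 549–570

Autin, F., Picard, D., & Rivoirard, V. (2006). Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Mathematical Methods of Statistics*, *15*, 349–373

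Bochkina, N., & Sapatinas, T. (2006). On pointwise optimality of Bayes factor wavelet regression estimators. *Sankhyā*, *68*, 513–541

Cai, T. (2003). Rates of convergence and adaptation over Besov spaces under pointwise risk. *Statistica Sinica*, *13*, 881–902

Cai, T., Low, M. G., & Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, *13*, 1–19

Donoho, D. L., & Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, *81*, 425–455

Donoho, D. L., & Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, *26*, 879–921

Hoffmann, M., Rousseau, J., & Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics*, *43*, 2259–2295

Johnstone, I. M., & Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Annals of Statistics*, *33*, 1700–1752

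Knapik, B. T., Szabó, B. T., van der Vaart, A. W., & van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probability Theory and Related Fields*, *164*, 771–813

Ročková, V., & Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793

Szabó, B. (2014). On Bayesian based adaptive confidence sets for linear functionals. arXiv:1412.0459

Wong, W. H., & Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, *23*, 339–362
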